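\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}

\title{The Cost of Filtering Twice: Efficiency of the SRIVC Estimator\\ with a Two-stage Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy that the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) loses when its instrument is computed in two stages, by simulating the model and then filtering the sampled result. The setting is a stable output error system of known orders, with a zero-order hold input, white Gaussian noise and no aliased poles. Nothing is lost if the relative degree is zero or one. For relative degree two or more, the asymptotic Cram\'er-Rao lower bound is never attained, and the relative excess variance under a white input is of order $T^4$ in the sampling period $T$, with an explicit constant. For these systems, the worst case over all inputs stays bounded as $T\to0$ if and only if the system has no zeros and has odd order. The worst variance ratio then tends to a constant that depends only on the order and equals $1089/920$ for order three. For relative degree two, we give an exact test for the existence of a persistently exciting input that makes the asymptotic variance infinite.
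\end{abstract}

\section{Introduction}

Physical models are usually differential equations, whereas the data used to fit them are samples. The Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) \cite{Young1980,Garnier2008} is a standard way of estimating a continuous-time (CT) model directly from such data. Its instrument is usually described as a cascade: the current model is simulated, and the simulated output is passed through a bank of derivative filters. In a digital implementation, the signal between the two stages is sampled and has to be interpolated. We call the result the \emph{two-stage instrument}. Discretising the product of the two filters gives a different signal, the \emph{one-stage instrument}.

Pan, Welsh, Gonz\'alez and Rojas \cite{Pan2020} derived the asymptotic Cram\'er-Rao lower bound (CRLB) for this problem and proved that the one-stage instrument attains it. They state in \cite[Remark 4]{Pan2020} that the two stages have to be merged to ensure efficiency. Their comparison of instruments rests on a matrix inequality from \cite{Soderstrom1983}, which is an equality when the two instruments differ by an invertible matrix. They do not decide when this happens, or how large the gap can be otherwise. The consistency analysis in \cite[Corollary 3]{Pan2019} allows an incorrectly interpolated instrument, but it is a generic statement and does not concern variance.

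The closest later work known to us is \cite{Gonzalez2023}. It shows that the discrete-time (DT) and CT refined instrumental variable estimators have the same converging points for relative degree zero or one, and it adapts the DT method to higher relative degrees. That result compares two model structures, whereas we compare two instruments within one structure. The question does not arise for DT models, where cascading is exact and the converging points solve the prediction error equations \cite{Young2015,Vau2026}.

This paper quantifies the cost of the second stage for a zero-order hold (ZOH) input, white Gaussian output noise and a stable system of known orders whose poles are not aliased. Let $r$ be the relative degree and $T$ the sampling period.
\begin{enumerate}
\item The two-stage estimator is asymptotically efficient if and only if $r\le1$. There are no exceptional systems, sampling periods or persistently exciting inputs (Theorem~\ref{thm:iff}).
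\item For $r\ge2$ and a white input, or an input sampled from a fixed CT process, the relative excess variance is an explicit multiple of $T^4$ to leading order (Theorem~\ref{thm:T4}).
\item For $r\ge2$, fast sampling does not remove the loss uniformly over inputs. The worst variance ratio stays bounded as $T\to0$ exactly when the system has no zeros and has odd order (Theorem~\ref{thm:worst}).
\item For $r=2$, a sign test decides whether some input makes the asymptotic variance infinite (Theorem~\ref{thm:test}). Such an input exists for every third order system with one zero, if that zero is in the open right half-plane and $T$ is small enough.
\end{enumerate}
Efficiency for $r\le1$ follows from a dimension count in the spirit of \cite{Gonzalez2023}. The other results use an exact description of the CT relative degree by integrals of the sampled transfer function along the negative real axis.

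Section~\ref{sec:pre} introduces the two instruments and the measure of loss. Section~\ref{sec:results} contains the theorems and their proofs. Section~\ref{sec:ex} applies them to the examples of \cite{Pan2020}, and Section~\ref{sec:con} concludes. Supporting lemmas are in the Appendix.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation for the system, the estimator and its accuracy.

\subsection{System and Model Definitions}

The data are generated at $t_k=kT$ by
\[
y(t_k)=\{G^*(p)\mathring u(t)\}_{t=t_k}+e(t_k),
\]
where $p=d/dt$ and $\mathring u$ is the ZOH interpolation of $u(t_k)$. The model is $G=B/A$, with
\[
B(p)=b_0p^m+\dots+b_m,\qquad A(p)=a_1p^n+\dots+a_np+1,
\]
and $\theta=[a_1\ \dots\ a_n\ b_0\ \dots\ b_m]^\top$. Here $n\ge1$ and $r=n-m\ge0$. The true parameter is $\theta^*$. We call $\theta$ \emph{admissible} if $a_1b_0\ne0$, the polynomials $A$ and $B$ are coprime, and the zeros $s_1,\dots,s_n$ of $A$ satisfy $\operatorname{Re}s_i<0$ and $|\operatorname{Im}s_i|<\pi/T$.

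The real polynomials of degree at most $k$ form the space $\cP_k$, and $\cP_k/D=\{V/D:V\in\cP_k\}$. We write $A_T(z)=\prod_i(z-e^{s_iT})$. The ZOH equivalent of a CT transfer function $F$ is $\cZ F$. Its equivalent under the hold used for output signals is $\cH F$, where this hold is either a ZOH or a first-order hold (FOH, i.e.\ linear interpolation).

\subsection{The SRIVC Estimator and Its Two Instruments}

Put $F_i=p^{n+1-i}/A$ for $i=1,\dots,n$, and $U=[\cZ(p^m/A)u\ \dots\ \cZ(1/A)u]$. The regressor, the one-stage instrument and the two-stage instrument are, respectively,
\begin{align*}
\varphi(t_k,\theta)&=[\,-(\cH F_1)y\ \ \dots\ \ -(\cH F_n)y\ \ \ U\,]^\top,\\
\psi(t_k,\theta)&=[\,-\cZ(F_1G)u\ \ \dots\ \ -\cZ(F_nG)u\ \ \ U\,]^\top,\\
\zeta(t_k,\theta)&=[\,-(\cH F_1)(\cZ G)u\ \ \dots\ \ -(\cH F_n)(\cZ G)u\ \ \ U\,]^\top.
\end{align*}
The vector $\psi$ is the gradient of the model output $(\cZ G)u$ with respect to $\theta$. With $y_f=\cH(1/A)y$, the two-stage SRIVC iteration is
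\begin{equation}\label{eq:iter}
\theta_{j+1}=\Big[\sum_{k=1}^N\zeta(t_k,\theta_j)\varphi^\top(t_k,\theta_j)\Big]^{-1}\sum_{k=1}^N\zeta(t_k,\theta_j)y_f(t_k,\theta_j).
\end{equation}
The one-stage iteration has $\psi$ in place of $\zeta$. As observed in \cite[Lemma 6]{Pan2020}, $y_f-\varphi^\top\theta=y-(\cZ G)u$. A converging point of \eqref{eq:iter} therefore solves
\begin{equation}\label{eq:fixed}
\sum_{k=1}^N\zeta(t_k,\theta)\big(y(t_k)-(\cZ G)u(t_k)\big)=0.
\end{equation}
Like \cite{Pan2020}, we study the accuracy of these solutions and do not address whether the iteration reaches them.

\subsection{Cram\'er-Rao Lower Bound and Variance Ratio}

From now on, all quantities are evaluated at $\theta^*$ unless stated otherwise. The asymptotic CRLB for noise variance $\lambda$ is $P_{CR}=\lambda\E\{\psi\psi^\top\}^{-1}$ \cite[Theorem 1]{Pan2020}. Let $R=\E\{\zeta\psi^\top\}$. If $R$ is non-singular, consistent solutions of \eqref{eq:fixed} are asymptotically Gaussian with covariance
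\begin{equation}\label{eq:PTS}
P_{TS}=\lambda R^{-1}\E\{\zeta\zeta^\top\}R^{-\top}.
\end{equation}
If $R$ is singular, no sequence of solutions is $\sqrt N$-consistent. Both facts are in Lemma~\ref{lem:asym}.

\begin{definition}[Variance ratio]
Let
\[
\Gamma(u,T)=\max_{v\ne0}\frac{v^\top P_{TS}v}{v^\top P_{CR}v},
\]
with $\Gamma=\infty$ if $R$ is singular. The worst variance ratio $\bar\Gamma(T)$ is the supremum of $\Gamma(u,T)$ over the inputs that satisfy Assumptions~\ref{A2} and~\ref{A3} below.
\end{definition}

\subsection{Principal Angles}

Let $\cS_1$ and $\cS_2$ be the real spans of the DT transfer functions that produce the entries of $\psi$ and $\zeta$ from $u$. Equip transfer functions with the inner product $\langle H,H'\rangle=\E\{(Hu)(H'u)\}$. Writing \eqref{eq:PTS} in orthonormal bases gives
\begin{equation}\label{eq:angle}
\Gamma=1/\cos^2\vartheta,
\end{equation}
where $\vartheta$ is the largest principal angle between $\cS_1$ and $\cS_2$. Recall that $\cos\vartheta$ is the shortest length of the projection of a unit vector of either space onto the other, and that $\sin\vartheta$ is the norm of the difference of the two orthogonal projectors.

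For hyperplanes $\ker\ell_1$ and $\ker\ell_2$ in a space with an orthogonal basis $(W_i)$,
\begin{equation}\label{eq:hyper}
\cos^2\vartheta=\frac{[\ell_1,\ell_2]^2}{[\ell_1,\ell_1][\ell_2,\ell_2]},\qquad
[\ell_1,\ell_2]=\sum_i\frac{\ell_1(W_i)\ell_2(W_i)}{\|W_i\|^2}.
\end{equation}
We use the Kantorovich inequality in Cassels' form, which was applied to the worst case efficiency of least squares in \cite{Watson1955}. If all ratios $\ell_1(W_i)/\ell_2(W_i)$ lie in $[\rho,\kappa\rho]$ with $\rho>0$, then
\begin{equation}\label{eq:kant}
1/\cos^2\vartheta\le\cK(\kappa):=\frac{(1+\kappa)^2}{4\kappa}.
\end{equation}
If the sum has two terms, with ratios $\rho$ and $\kappa\rho$, equality holds for a suitable value of $\|W_1\|/\|W_2\|$.

\section{Theoretical Results}\label{sec:results}

We first decide when $\Gamma=1$. We then study $\Gamma$ for ordinary inputs and for the least favourable ones. The following assumptions are in force throughout.

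\begin{assumption}\label{A1}
The model and the system have the same orders, and $\theta^*$ is admissible.
\end{assumption}
\begin{assumption}\label{A2}
The noise is i.i.d.\ $\mathcal N(0,\lambda)$ with $\lambda>0$ and is independent of the input. The input is stationary and ergodic in its second moments, and all filters are in steady state.
\end{assumption}
\begin{assumption}\label{A3}
The input is applied through a ZOH, and its order of persistent excitation is at least $2n+1$.
\end{assumption}

By Assumption~\ref{A3}, the inner product is positive definite on $\cP_{2n}/A_T^2$, which contains $\cS_1$ and $\cS_2$.

\subsection{A Necessary and Sufficient Condition for Efficiency}

We work in the variable
\[
w=\frac{1+z}{1-z},
\]
which maps the unit circle to the imaginary axis and the negative real axis to $(-1,1)$. The next lemma shows how the CT relative degree can be read from a sampled model. Formula \eqref{eq:mellin} is a rational instance of Ramanujan's master theorem \cite[Chapter XI]{Hardy1940}.

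\begin{lem}[Relative degree after sampling]\label{lem:rel}
Let $F$ be strictly proper with poles in the strip $|\operatorname{Im}s|<\pi/T$, and write $\cZ F=(1+w)f(w)$. Then $F$ has relative degree at least $k$ if and only if
\begin{equation}\label{eq:mom}
\int_{-1}^1f(w)(\artanh w)^j\,dw=0,\qquad j=0,\dots,k-2.
\end{equation}
Any non-zero continuous $f$ that satisfies \eqref{eq:mom} changes sign at least $k-1$ times in $(-1,1)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
The function $Q(z)=\cZ F(z)/(z-1)$ has no poles on $(-\infty,0]$ and is $O(z^{-2})$ at infinity. Let $\chi$ be the step response of $F$, continued analytically to all real times. Take the principal branch of $z^t$. The sum of the residues of $z^tQ(z)$ equals $\chi(tT)$ for $t=0,1,2,\dots$, by inversion of the $z$-transform. Both sides are exponential polynomials in $t$ with exponents in $|\operatorname{Im}s|<\pi$, so they agree for all $t$. For $|t|<1$, a keyhole contour around the negative axis gives
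\begin{equation}\label{eq:mellin}
\chi(tT)=\frac{\sin\pi t}{\pi}\int_0^\infty x^tQ(-x)\,dx
=-\frac{\sin\pi t}{\pi}\int_{-1}^1e^{-2t\artanh w}f(w)\,dw.
\end{equation}
The relative degree is at least $k$ exactly when $\chi$ vanishes to order at least $k$ at zero. This means that the last integral vanishes to order at least $k-1$, which is \eqref{eq:mom}. Finally, if $f$ had at most $k-2$ sign changes, some polynomial in $\artanh w$ of degree at most $k-2$ would have the sign of $f$, contradicting \eqref{eq:mom}.
\end{proof}

\begin{thm}[Efficiency of the two-stage estimator]\label{thm:iff}
Under Assumptions~\ref{A1}--\ref{A3}, the space $\cS_2$, and hence $P_{TS}$, is the same for both choices of $\cH$. Moreover:
\begin{enumerate}
\item If $r\le1$, then $P_{TS}=P_{CR}$. For every $N$, the one-stage and two-stage algorithms produce the same iterates from the same initial value, as long as these iterates are admissible.
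\item If $r\ge2$, then $\Gamma>1$. If in addition $R$ is non-singular, then
\[
\min(r-1,2)\le\rank(P_{TS}-P_{CR})\le r-1.
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
We describe both spaces at an arbitrary admissible $\theta$. By coprimeness, the polynomials $p^iB$ $(1\le i\le n)$ and $p^iA$ $(0\le i\le m)$ form a basis of $\cP_{n+m}$. Also, $1,F_1,\dots,F_n$ is a basis of $\cP_n/A$, and $G\in\cP_m/A$. Lemma~\ref{lem:samp} therefore gives
\begin{equation}\label{eq:spaces}
\cS_1=\cZ(\cP_{n+m}/A^2),\qquad
\cS_2=(\cP_n/A_T)\,\cZ G+\cZ(\cP_m/A).
\end{equation}
The second formula does not involve $\cH$. Since $\cZ G$ has no pole-zero cancellation, its two summands intersect only in the multiples of $\cZ G$. Thus both spaces have dimension $n+m+1$.

If $r=0$, both spaces equal $\cP_{2n}/A_T^2$. If $r=1$, they consist of strictly proper functions and both equal $\cP_{2n-1}/A_T^2$. In either case, $\zeta$ is an invertible matrix times $\psi$. This matrix cancels in \eqref{eq:iter} and \eqref{eq:PTS}, which proves Statement~1.

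Now let $r\ge2$. Put $\tau_i=-\tanh(s_iT/2)$, so that $\operatorname{Re}\tau_i>0$, and
\[
\tilde A(w)=\prod_{i=1}^n(1-\tau_iw).
\]
We have $z-e^{s_iT}=-(1+e^{s_iT})(1-\tau_iw)/(1+w)$. Hence $\tilde A>0$ on $[-1,1]$, and $\cP_n/A_T$ becomes $\cP_n/\tilde A$. Each element of $\cP_{2n-1}/A_T^2$ has the form $(1+w)V/\tilde A^2$ for a unique $V\in\cP_{2n-1}$. \emph{From here on we identify it with $V$.} Write $\cZ G=(1+w)\tilde B/\tilde A$ with $\tilde B\in\cP_{n-1}$, and define
\[
L_j(V)=\int_{-1}^1\frac{V(w)(\artanh w)^j}{\tilde A^2(w)}\,dw.
\]
By Lemma~\ref{lem:rel}, the spaces \eqref{eq:spaces} become
\begin{equation}\label{eq:poly}
\cS_1=\bigcap_{j=0}^{r-2}\ker L_j,\qquad
\cS_2=\tilde B\cP_n+\tilde A\cM,\qquad
\cM=\{M\in\cP_{n-1}:\tilde AM\in\cS_1\}.
\end{equation}
The polynomial $\tilde B^2$ belongs to $\cS_2$, and $L_0(\tilde B^2)>0$. Therefore $\cS_1\ne\cS_2$, and $\Gamma>1$ by \eqref{eq:angle}.

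Let $\zeta^\perp=\zeta-R\,\E\{\psi\psi^\top\}^{-1}\psi$ be the part of $\zeta$ orthogonal to $\psi$. Then
\begin{equation}\label{eq:excess}
P_{TS}-P_{CR}=\lambda R^{-1}\E\{\zeta^\perp(\zeta^\perp)^\top\}R^{-\top}.
\end{equation}
The rank of this matrix is $\dim\cS_2-\dim(\cS_1\cap\cS_2)$. This is the rank of $L_0,\dots,L_{r-2}$ on $\cS_2$, which lies between $1$ and $r-1$. For $r\ge3$, consider the matrix of $L_0,L_1$ on $\tilde B^2,w\tilde B^2\in\cS_2$. Its determinant is a positive multiple of the covariance of $w$ and $\artanh w$ under the density proportional to $\tilde B^2/\tilde A^2$. Both functions are strictly increasing, so this covariance is positive and the rank is at least two.
\end{proof}

The same lemma gives an exact form of \cite[Corollary 5]{Pan2020} for a ZOH input. That corollary says that a mismatched hold in the instrument causes inefficiency in general.

\begin{cor}\label{cor:foh}
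Under Assumptions~\ref{A1}--\ref{A3}, the one-stage instrument discretised with a FOH attains $P_{CR}$ if and only if $r=0$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:foh}]
For $r=0$, its span is $\cP_{2n}/A_T^2=\cS_1$ by Lemma~\ref{lem:samp}. For any $r$, the span contains the FOH equivalent of $1/A^2$, which is $T^{-1}(z-1)\cZ(1/(pA^2))=V/\tilde A^2$ for some non-zero $V\in\cP_{2n}$. By Lemma~\ref{lem:rel} with $k=2n+1$, all zeros of $V$ lie in $(-1,1)$. Thus $V(-1)\neq0$, and this filter is not strictly proper. It lies outside $\cS_1$ when $r\ge1$.
\end{proof}

\subsection{The Loss under Fast Sampling}

Fix the system and let $T\to0$. Let $\mu_T$ be the spectral measure of the input on $[-\pi/T,\pi/T]$. We require that
\begin{equation}\label{eq:weak}
\frac{d\mu_T(\omega)}{1+\omega^2}\to\frac{d\mu(\omega)}{1+\omega^2}\quad\text{weakly, as finite measures on }\mathbb R,
\end{equation}
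where $\mu$ has at least $2n$ support points. This covers the samples of a fixed, sufficiently exciting, mean-square continuous stationary process. It also covers a white input, with $d\mu=d\omega/2\pi$, after scaling its variance to $1/T$. Scaling does not change $\Gamma$.

\begin{thm}[Fourth order law]\label{thm:T4}
Let $r\ge2$, and let Assumptions~\ref{A1}--\ref{A3} and \eqref{eq:weak} hold. In the norm $\|F\|^2=\int|F(i\omega)|^2d\mu$, let $J$ be the Gram matrix of the entries of $\partial G/\partial\theta$, and let $\delta>0$ be the distance from $pG$ to their span. Let $g=\partial(a_2/a_1)/\partial\theta$. Then $P_{CR}\to\lambda J^{-1}$ as $T\to0$, and
\begin{align*}
P_{TS}-P_{CR}&=\frac{\lambda\delta^2T^4}{144}\,J^{-1}gg^\top J^{-1}+o(T^4),\\
\Gamma&=1+\frac{\delta^2T^4}{144}\,g^\top J^{-1}g+o(T^4).
\end{align*}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:T4}]
By Theorem~\ref{thm:iff} we may take $\cH=\cZ$. We pull everything back by $\cZ$ to the fixed space $\mathcal X=\cP_{2n-1}/A^2$. If $F=C(pI-\Lambda)^{-1}D\in\mathcal X$, then
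\[
\cZ F(e^{i\omega T})=C(\gamma I-\Lambda_T)^{-1}D_T,\qquad\gamma=(e^{i\omega T}-1)/T,
\]
where $\Lambda_T\to\Lambda$ and $D_T\to D$. This converges to $F(i\omega)$ locally uniformly. Since $|\gamma|\ge2|\omega|/\pi$, it is $O(1/(1+|\omega|))$ uniformly for $|\omega|\le\pi/T$ and small $T$. By \eqref{eq:weak}, the inner product on $\mathcal X$ converges to the one given by $\mu$.

Write $F_i=F_i(\infty)+\bar F_i$. Direct expansion gives $\bar F_i=g_i/p+O(p^{-2})$, where $g=[-a_2/a_1^2\ \ 1/a_1\ \ 0\ \dots\ 0]^\top$. For $i\le n$, the $i$th entry of $\zeta$ pulls back to $-F_i(\infty)G-K_i$, where
\[
K_i=\cZ^{-1}(\cZ\bar F_i\,\cZ G).
\]
Evaluation at $2n$ fixed frequencies shows that $K_i\to\bar F_iG$ in $\mathcal X$. Hence both $R$ and $\E\{\psi\psi^\top\}$ tend to $J$.

Next, expand $K_i=\sum_{k\ge1}\kappa_{ik}p^{-k}$ at infinity. Let $\cZ_1$ denote sampling with unit period, so that $\cZ F=\cZ_1[F(p/T)]$. We have
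\[
T^{-1}\bar F_i(p/T)\to g_ip^{-1},\qquad T^{-r}G(p/T)\to(b_0/a_1)p^{-r},
\]
in the sense that the numerators and the monic denominators converge. By the continuity in Lemma~\ref{lem:samp},
\[
T^{-r-1}K_i(p/T)\to g_i(b_0/a_1)\,\cZ_1^{-1}(\cZ_1p^{-1}\,\cZ_1p^{-r}).
\]
The step response of the last factor is the polynomial whose values at integers $t\geq 0$ are
\[
\sum_{l=0}^{t-1}\frac{l^r}{r!}=\frac{t^{r+1}}{(r+1)!}-\frac12\frac{t^r}{r!}+\frac1{12}\frac{t^{r-1}}{(r-1)!}+\text{lower powers}.
\]
Thus $T^{k-r-1}\kappa_{ik}$ converges for every $k$, and
\[
\kappa_{i,r-1}=\frac{T^2}{12}\,g_i\frac{b_0}{a_1}+o(T^2),\qquad\kappa_{ik}=O(T^3)\quad(k\le r-2).
\]
The span of $\partial G/\partial\theta$ consists of the elements of $\mathcal X$ whose first $r-1$ expansion coefficients vanish, and $pG=(b_0/a_1)p^{1-r}+O(p^{-r})$. Modulo this span, $\zeta$ therefore pulls back to $-(T^2/12)\,g\,pG+o(T^2)$. It follows that
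\[
\E\{\zeta^\perp(\zeta^\perp)^\top\}=\delta^2T^4gg^\top/144+o(T^4),
\]
and \eqref{eq:excess} gives both formulas.
\end{proof}

\begin{rem}
The number $-a_2/a_1$ is the sum of the poles. To leading order, the excess covariance has rank one, and the sum of the poles is the quantity whose variance increases by the largest factor.
\end{rem}

\subsection{The Least Favourable Input}

Theorem~\ref{thm:T4} might suggest that fast sampling makes the two instruments interchangeable. This is never true uniformly over inputs when $r\geq2$.

\begin{thm}[Worst variance ratio]\label{thm:worst}
Fix a system with $r\ge2$ that satisfies Assumption~\ref{A1}, and let $T\to0$.
\begin{enumerate}
\item If $m\ge1$ or $n$ is even, then $\bar\Gamma(T)\to\infty$, where the value $\infty$ is allowed.
\item If $m=0$ and $n$ is odd, then $\bar\Gamma(T)\to\Gamma_n\in(1,\infty)$, where $\Gamma_n$ depends only on $n$.
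\item $\Gamma_3=1089/920$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
By Lemma~\ref{lem:ip}, the inputs generate a family of inner products $\langle\cdot,\cdot\rangle_\nu$ on $\cP_{2n-1}$ that depends on neither $T$ nor the system. This family contains $\int V\bar V'd\sigma$ for every finite, symmetric, compactly supported measure $\sigma$ on the imaginary axis with at least $2n$ support points. Fix one such measure $\sigma_0$. We use the polynomials $E_k$ and the limit spaces $\cS_1^0$ and $\cM^0$ of Lemma~\ref{lem:lim}. When $m=0$, the space $\cM$ is spanned by $\tilde B$, and so
\begin{equation}\label{eq:S20}
\cS_2=\tilde B\cP_n\to\cS_2^0:=E_n\cP_n.
\end{equation}

\emph{Statement 1.} Projections are continuous for a fixed inner product. It is therefore enough to find a non-zero limit of vectors of one space whose angle with the limit of the other space can be brought arbitrarily close to $\pi/2$ by the choice of $\sigma$.

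Let $m=0$ and let $n$ be even. Then $E_n$ is odd, so every element of $\cS_2^0$ vanishes at $w=0$. The polynomial $E_{n+1}$ belongs to $\cS_1^0$, and $E_{n+1}(0)=E_n'(0)\ne0$. Add to $\sigma_0$ a mass at $w=0$ that tends to infinity. Then $\|E_{n+1}\|\to\infty$, while all inner products involving an element of $\cS_2^0$ are unchanged. This settles the first case.

Let $m\ge1$. Then $E_{r+1}\in\cM^0$, so by \eqref{eq:poly} the polynomial
\[
V=E_{r+1}+(r+1)wE_r
\]
is a limit of elements of $\cS_2$. Its terms of degree $r$ cancel, and parity then shows that $j:=\deg V\le r-2$. It is not zero, because $V(1)=(r-1)E_r(1)\ne0$.

Replacing $\sigma$ by its image under $w\mapsto w/\varepsilon$ amounts to substituting $w/\varepsilon$ for $w$ in all polynomials. As $\varepsilon\to0$, the line spanned by $V$ then tends to the line spanned by $w^j$. Since $\cS_1^0$ is complementary to $\cP_{r-2}$, it tends to $\mathcal Y=\spn\{w^{r-1},\dots,w^{2n-1}\}$. It remains to make $w^j$ almost orthogonal to $\mathcal Y$. Add to $\sigma_0$ masses $\eta^{-2j-1}$ at $\pm i\eta$, and let $\eta\to0$. Then $\|w^j\|^2\ge2/\eta$, the products $\langle w^j,w^k\rangle$ stay bounded for $k>j$, and norms on $\mathcal Y$ are at least those given by $\sigma_0$. This proves Statement~1.

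\emph{Statement 2.} Write $n=2h+1$. The spaces $\cS_1^0$ and $\cS_2^0$ are invariant under $w\mapsto-w$, and each splits into an even and an odd part of dimension $h+1$. Every non-zero element of one of these four parts has at least $2h$ distinct zeros in $(-1,1)$, by Lemma~\ref{lem:rel} or by \eqref{eq:S20}. By symmetry, at least $h$ of them lie in $(0,1)$.

Represent even and odd polynomials by polynomials $f(c)$ of degree at most $2h$, as in Lemma~\ref{lem:ip}. The interval $0<w<1$ corresponds to $c<-1$. Hence
\begin{equation}\label{eq:cheb}
\text{every non-zero $f$ in these parts has at most $h$ zeros in $[-1,1]$, with multiplicity.}
\end{equation}

We first bound the angle between the limit spaces. Even and odd polynomials are orthogonal, so we can treat one parity at a time. Fix bases $f_0,\dots,f_h$ and $\hat f_0,\dots,\hat f_h$ of the two parts of that parity, and put
\[
\Delta=\det[f_i(c_j)],\qquad\hat\Delta=\det[\hat f_i(c_j)].
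\]
By \eqref{eq:cheb}, each determinant divided by $\prod_{i<j}(c_j-c_i)$ is a polynomial with no zero on $[-1,1]^{h+1}$. After a change of sign, $\hat\Delta/\Delta$ thus lies in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$. Andr\'eief's identity (see \cite{Karlin1966}) states that $(h+1)!\det[\langle f_i,\hat f_j\rangle]=\int\Delta\hat\Delta$, where the integral is taken against the product measure. The product of the cosines of the principal angles is therefore
\[
\frac{\int\Delta\hat\Delta}{(\int\Delta^2\int\hat\Delta^2)^{1/2}}\ge\frac{\rho_-}{\rho_+}.
\]
Define $\Gamma_n$ as the supremum over $\nu$ of $1/\cos^2\vartheta$ for the pair $\cS_1^0,\cS_2^0$. The last bound shows that it is finite. It exceeds one because $E_n^2\in\cS_2^0\setminus\cS_1^0$.

It remains to prove that the angle between $\cS_i$ and $\cS_i^0$ tends to zero \emph{uniformly in $\nu$}, for $i=1,2$. The triangle inequality for the projectors then gives $\bar\Gamma(T)\to\Gamma_n$.

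Let $\pi_k^e$ and $\pi_k^o$, $0\le k\le2h$, be the monic orthogonal polynomials of the measures $\nu_e$ and $\nu_o$ in Lemma~\ref{lem:ip}. Together they represent an orthogonal basis of $\cP_{2n-1}$. Call a basis vector \emph{low} if $k\le h$ and \emph{high} otherwise. A monic orthogonal polynomial has the least norm among monic polynomials of its degree. Compare $\pi^e_{k+1}$ with $c\pi_k^e$ and $(c+1)\pi_k^o$, and compare $\pi_{k+1}^o$ with $c\pi_k^o$ and $(c-1)\pi_k^e$. Since $c^2\le1$ and $1-c^2\le1$, we obtain
\[
\max(\|\pi_{k+1}^e\|,\|\pi_{k+1}^o\|)\le\min(\|\pi_k^e\|,\|\pi_k^o\|).
\]
Thus no high vector is longer than any low vector.

Take any sequences $\nu_l$ and $T_l\to0$. The orthogonal polynomials are monic with zeros in $[-1,1]$, so along a subsequence the bases converge to a basis. A non-zero combination of high polynomials of one parity is orthogonal to $\cP_h$, and so has at least $h+1$ zeros in $[-1,1]$. This property passes to the limit when zeros are counted with multiplicity. By \eqref{eq:cheb}, the span of the limiting high vectors is complementary to $\cS_i^0$.

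Consequently, for large $l$, the spaces $\cS_i$ (at $T_l$) and $\cS_i^0$ are graphs over the low coordinates in the $l$th basis, of matrices $X_l$ and $X_l^0$ that have the same limit. Normalising the basis multiplies each entry of $X_l-X_l^0$ by the ratio of a high norm to a low norm, which is at most one. The sine of the angle between the two spaces is hence at most the Frobenius norm of $X_l-X_l^0$, which tends to zero. As the sequences were arbitrary, the convergence is uniform.

\emph{Statement 3.} Let $n=3$, so that $E_3=6w^2-2$. Write even and odd polynomials as $f(x)$ and $wf(x)$, now with $x=w^2$ and $f\in\cP_2$. In each parity, the two limit spaces are $\ker\ell_1$ and $\ker\ell_2$, where $\ell_2(f)=f(1/3)$. The functional $\ell_1$ and the ratio $\rho=\ell_1/\ell_2$ are as follows:
\[
\begin{array}{c|c|ccc}
&\ell_1(f)&\rho(1)&\rho(x)&\rho(x^2)\\\hline
\text{even}&\int_0^1f(w^2)\,dw&1&1&9/5\\[2pt]
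\text{odd}&\int_0^1wf(w^2)\artanh w\,dw&1/2&1&23/10
\end{array}
\]
By Lemma~\ref{lem:ip}, each parity has an orthogonal basis $W_1,W_2,W_3$ in which every $W_i$ is a product of two factors $\alpha+\beta x$ with $\alpha,\beta\ge0$. Any two of the $W_i$ share such a factor $V=\alpha+\beta x$.

Now $\rho(V)$ is a weighted mean of $\rho(1)$ and $\rho(x)$, and $\rho(xV)$ is the mean of $\rho(x)$ and $\rho(x^2)$ with the same weights $\alpha,\beta/3$. So $1\le\rho(xV)/\rho(V)\le23/10$. The values of $\rho$ at the two basis vectors that share $V$ lie between $\rho(V)$ and $\rho(xV)$. Hence $\rho(W_i)/\rho(W_j)\le23/10$ for all $i,j$, and \eqref{eq:kant} gives
\[
\Gamma_3\le\cK(23/10)=1089/920.
\]
For the reverse inequality, support $\nu$ on three pairs of frequencies with cosines $c_1,c_2\to-1$ and $c_3\to1$. By \eqref{eq:basis}, $W_1$ and $W_2$ tend to multiples of $x$, and $W_3$ to a multiple of $x^2$. In the odd parity, the ratios tend to $1,1,23/10$. The three masses, and thus the three norms $\|W_i\|$, can be chosen freely. The equality case of \eqref{eq:kant} is therefore approached.
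\end{proof}

\begin{rem}
The measures used for Statement~1 place the input power at frequencies of order $1/T$, so there is no conflict with Theorem~\ref{thm:T4}. For a system of even order without zeros, the mechanism is the sampling zero that tends to $z=-1$ \cite{Astrom1984}. Every entry of the two-stage instrument inherits that zero, whereas the gradient still carries information at the Nyquist frequency.
\end{rem}

\subsection{Inputs with Infinite Asymptotic Variance}

For $r=2$, both spaces are hyperplanes of $\cP_{2n-1}$, and the worst case can be analysed at any fixed $T$.

\begin{thm}[Sign test]\label{thm:test}
Let $r=2$ and let Assumption~\ref{A1} hold. Let $\ell$ be a linear functional on $\cP_{2n-1}$ with kernel $\cS_2$, and put $\rho_k=\ell(w^k)/L_0(w^k)$ for $k=0,\dots,2n-1$.
\begin{enumerate}
\item Some input satisfying Assumptions~\ref{A2} and~\ref{A3} makes $R$ singular if and only if the $\rho_k$ include both a positive and a negative number. This input can be chosen to be a Gaussian ARMA process with a strictly positive spectrum.
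\item If all $\rho_k$ are positive, then
\[
\max_k\cK(\rho_k/\rho_{k+1})\le\bar\Gamma(T)\le\cK\big(\max_k\rho_k/\min_k\rho_k\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Since $\operatorname{Re}\tau_i>0$, we have
\begin{equation}\label{eq:tilt}
0<\tilde A(w)<\tilde A(-w),\qquad0<w\le1.
\end{equation}
Hence $L_0(w^k)>0$ for odd as well as even $k$. By \eqref{eq:hyper}, $R$ is singular exactly when $[\ell,L_0]=0$.

Suppose that all $\rho_k\ge0$, changing the sign of $\ell$ if necessary. The orthogonal basis \eqref{eq:basis} has non-negative coefficients. Thus $L_0(W_i)>0$ and $\ell(W_i)\ge0$ for all $i$, and $\ell(W_i)>0$ for some $i$. So $[\ell,L_0]>0$ for every input. Each ratio $\ell(W_i)/L_0(W_i)$ is a weighted mean of the $\rho_k$, so \eqref{eq:kant} gives the upper bound in Statement~2.

For the remaining claims, let $\Phi\in\cP_{2n-2}$ be even or odd, with $2n-2$ distinct zeros on the extended imaginary axis. Here $\infty$ counts as a zero if $\deg\Phi=2n-3$. Every $w^k$ with $k\le2n-2$ is a limit of such polynomials: use factors $w^2+\varepsilon_i$ and $1+\varepsilon_iw^2$ with small distinct $\varepsilon_i>0$, and one factor $w$ if $k$ is odd.

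Add to a measure $\nu$ equal masses at the zeros of $\Phi$, and let them tend to infinity. The added quadratic form has kernel $\spn\{\Phi,w\Phi\}$, and these two vectors are orthogonal. Therefore, for any functionals $\ell_1,\ell_2$,
\[
[\ell_1,\ell_2]\to\frac{\ell_1(\Phi)\ell_2(\Phi)}{\|\Phi\|_\nu^2}+\frac{\ell_1(w\Phi)\ell_2(w\Phi)}{\|w\Phi\|_\nu^2}.
\]
The ratio $\|w\Phi\|_\nu/\|\Phi\|_\nu$ takes every positive value as $\nu$ varies. The equality case of \eqref{eq:kant}, with $\Phi\to w^k$, gives the lower bound in Statement~2.

Letting one of the two terms dominate shows that, whenever $\rho_k\ne0$, there is a measure for which $[\ell,L_0]$ has the sign of $\rho_k$. If both signs occur, then $[\ell,L_0]$ vanishes at a convex combination of two such measures. Lemma~\ref{lem:ip} realises this combination by an ARMA input.
\end{proof}

\begin{cor}\label{cor:ex}
Let Assumption~\ref{A1} hold.
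\begin{enumerate}
\item If $n=2$ and $m=0$, then $\bar\Gamma(T)$ is finite, and it is of exact order $T^{-2}$ as $T\to0$.
\item Let $n=3$ and $m=1$, and let the zero of $B$ be positive. For every sufficiently small $T$, there is a Gaussian ARMA input with a strictly positive spectrum for which \eqref{eq:fixed} has no $\sqrt N$-consistent sequence of solutions.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In the first case, Lemma~\ref{lem:rel} shows that $\tilde B$ is a multiple of $w-w_0$, where
\begin{equation}\label{eq:w0}
w_0=\int_{-1}^1\frac{w\,dw}{\tilde A}\Big/\int_{-1}^1\frac{dw}{\tilde A}.
\end{equation}
By \eqref{eq:tilt}, $w_0>0$. We can take $\ell(V)=V(w_0)$, so all $\rho_k$ are positive. With $\varepsilon=Ta_2/a_1$, we have $\tilde A=1-\varepsilon w/2+O(T^2)$ and $w_0\sim\varepsilon/6$. The four numbers $\rho_k$ are then asymptotic to $1/2$, $1/4$, $\varepsilon^2/24$ and $5\varepsilon^2/432$. Both bounds in Theorem~\ref{thm:test} are of order $T^{-2}$.

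In the second case, let $s_0>0$ be the zero of $B$. As $T\to0$, the zeros of $\cZ G$ are $1+s_0T+o(T)$ and $-1+o(1)$ \cite{Astrom1984}. So $\tilde B$ has real zeros $w_0\sim-2/(s_0T)$ and $w_1\to0$. Since $\ell$ annihilates $\tilde B\cP_3$, it is a combination of the evaluations at $w_0$ and $w_1$. It also annihilates $\tilde AM$, where $M\in\cM$ can be chosen to tend to $E_3$ by Lemma~\ref{lem:lim}. Because $\tilde A(w_1)M(w_1)\to-2$, we can take
\[
\ell(V)=V(w_0)-\frac{\tilde A(w_0)M(w_0)}{\tilde A(w_1)M(w_1)}\,V(w_1).
\]
The fraction is $O(w_0^2)$, since $\tau_iw_0=O(1)$. Hence $\ell(w^2)\sim w_0^2>0$ and $\ell(w^3)\sim w_0^3<0$. Theorem~\ref{thm:test} and Lemma~\ref{lem:asym} complete the proof.
\end{proof}

\begin{rem}
The normal matrix of \eqref{eq:iter} at $\theta^*$ does not reveal this failure. After division by $N$, its limit is $\E\{\zeta\varphi^\top\}=\E\{\zeta\zeta^\top\}$, which is positive definite for all inputs considered here. The conventional covariance formula $\lambda\E\{\zeta\zeta^\top\}^{-1}$ and the bound $P_{CR}$ also remain finite.
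\end{rem}

\section{Numerical Examples}\label{sec:ex}

We evaluate the formulas above for the two systems simulated in \cite[Section 4]{Pan2020}. No new Monte Carlo experiments are reported.

\subsection{Example 1: First order system}

Let $G^*=10/(0.1p+1)$, $T=0.01$ and $\cH=\cZ$. Direct discretisation gives
\[
\zeta=\operatorname{diag}(\beta,1)\,\psi,\qquad\beta=\frac{e^{T/a_1}-1}{T/a_1}\approx1.05171,
\]
in agreement with Theorem~\ref{thm:iff}. The first row of $P_{CR}$ reported in \cite{Pan2020} is $[8.0334\times10^{-3}\ \ 0.4010]$. Dividing its entries by $\beta^2$ and $\beta$ gives $[7.2629\times10^{-3}\ \ 0.3813]$, which is the row reported there for the conventional formula. In this example the conventional formula is wrong, as \cite{Pan2020} found, but the two-stage estimator itself is exactly efficient.

\subsection{Example 2: Second order system}

Take $G^*=1/(p^2+\alpha p+1)$ and a white input. The integrals $I_k=\int\omega^k|A(i\omega)|^{-4}d\omega/2\pi$ satisfy $I_4=I_2$ and $I_0=I_6=(1+\alpha^2)I_2$. They give $\delta^2=\alpha^2I_2$ and $g^\top J^{-1}g=(2+\alpha^2)/I_2$. After rescaling to natural frequency $\omega_0$, Theorem~\ref{thm:T4} reads
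\[
\Gamma=1+\frac{\alpha^2(2+\alpha^2)}{144}(\omega_0T)^4+o(T^4).
\]
The system $1/(0.04p^2+0.2p+1)$ with $T=0.1$ has $\alpha=1$ and $\omega_0T=0.5$. The leading term is an excess variance of about $0.13\%$.

For the same system and period, $\tilde A\approx1-0.26054w+0.06380w^2$, and \eqref{eq:w0} gives $w_0\approx0.0837$. Hence
\[
(\rho_0,\rho_1,\rho_2,\rho_3)\approx(0.489,\ 0.250,\ 0.0101,\ 0.00294).
\]
Theorem~\ref{thm:test} then gives $6.6<\bar\Gamma(0.1)<43$. With a suitably coloured input, the second stage thus multiplies the variance of some parameter combination by more than six.

\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{A1}--\ref{A3}, merging the two filtering stages of the SRIVC instrument is necessary for efficiency exactly when the relative degree is at least two. For white inputs, the cost of not merging them is of order $T^4$. Over all inputs, the cost stays bounded as $T\to0$ only for systems of odd order without zeros, and it can be infinite at a fixed sampling period. We have not computed $\Gamma_n$ for $n\ge5$, extended the sign test beyond relative degree two, or treated system inputs with other intersample behaviours.

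\section*{Appendix}

The first two lemmas are standard, and the second follows the argument of \cite[Theorem 2]{Pan2020}.

\begin{lem}[Sampling without aliasing]\label{lem:samp}
Let $D$ be a real monic polynomial of degree $k$ with zeros $d_i$ in $|\operatorname{Im}s|<\pi/T$, and let $D_T=\prod_i(z-e^{d_iT})$. Then $\cZ$ and $\cH$ are linear bijections from $\cP_k/D$ to $\cP_k/D_T$ that fix constants. The map $\cZ$ preserves the value at infinity. Its matrix on numerator coefficients, and the inverse of that matrix, depend continuously on $D$. For admissible $\theta$, the reduced denominator of $\cZ G$ is $A_T$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
The state space formulas for a companion realisation give linearity, the target space, the value at infinity and continuity. The step and ramp responses of $F\in\cP_k/D$ are exponential polynomials with exponents in the strip, on which $s\mapsto e^{sT}$ is injective. They are therefore determined by their samples. A ZOH reproduces a step and a FOH reproduces a ramp, so both maps are injective, and hence bijective.

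If $\cZ G$ had a cancellation, it would equal $\cZ F$ for some $F$ whose denominator is a proper factor of $A$. Injectivity would give $G=F$, contradicting coprimeness.
\end{proof}

\begin{lem}[Asymptotic distribution]\label{lem:asym}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $\bar\theta^N$ solve \eqref{eq:fixed} with probability tending to one. If $R$ is non-singular and $\bar\theta^N$ is consistent, then $\sqrt N(\bar\theta^N-\theta^*)$ converges in distribution to $\mathcal N(0,P_{TS})$. If $R$ is singular, then $\sqrt N(\bar\theta^N-\theta^*)$ is not bounded in probability.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
Divide the left side of \eqref{eq:fixed} by $N$. Its Jacobian at $\theta^*$ tends to $-R$ in probability, because $u$ and $e$ are independent. Its second derivatives are $O_p(1)$ uniformly near $\theta^*$, because all filters are uniformly exponentially stable there. For a consistent sequence, Taylor's formula thus gives
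\[
\frac1{\sqrt N}\sum_{k=1}^N\zeta(t_k,\theta^*)e(t_k)=(R+o_p(1))\sqrt N(\bar\theta^N-\theta^*).
\]
The left side is Gaussian given $u$, and it converges in distribution to $\mathcal N(0,\lambda\E\{\zeta\zeta^\top\})$. This proves the first claim. The limit is non-degenerate, since \eqref{eq:spaces} shows that $\dim\cS_2=n+m+1$.

Now let $v^\top R=0$ with $v\ne0$. If $\sqrt N(\bar\theta^N-\theta^*)=O_p(1)$, the expansion applies and $v^\top$ times its right side is $o_p(1)$. This contradicts non-degeneracy.
\end{proof}

\begin{lem}[Inner products generated by inputs]\label{lem:ip}
Let $r\ge2$. The inner products on $\cP_{2n-1}$ generated by inputs satisfying Assumptions~\ref{A2} and~\ref{A3} are exactly
\[
\langle V,V'\rangle_\nu=\int\frac{V(w)\overline{V'(w)}}{|1+w|^{4n-2}}\,d\nu(\omega),\qquad w=i\cot(\omega/2),
\]
where $\nu$ is a finite symmetric measure on the unit circle $z=e^{i\omega}$ with at least $2n$ support points. Each is generated by a Gaussian ARMA input with a strictly positive spectrum.

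Even and odd polynomials are orthogonal. With $c=(w^2+1)/(w^2-1)=\cos\omega$, they have the forms $(w^2-1)^{n-1}f(c)$ and $w(w^2-1)^{n-1}f(c)$, where $f\in\cP_{n-1}$. Their squared norms are $\int f^2d\nu_e$ and $\int f^2d\nu_o$, where
\[
d\nu_e=\tfrac12(1-c)\,d\nu,\qquad d\nu_o=\tfrac12(1+c)\,d\nu.
\]
Each parity has an orthogonal basis
\begin{equation}\label{eq:basis}
W_i=w^\epsilon\prod_{j\ne i}\big((1+c_j)+(1-c_j)w^2\big),\qquad i=1,\dots,n,
\end{equation}
with $\epsilon=0$ or $1$, where the distinct nodes $c_1,\dots,c_n\in[-1,1]$ depend on the parity.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:ip}]
The map $V\mapsto V/(1+w)^{2n-1}$ is a bijection onto the polynomials in $z$ of degree at most $2n-1$. Up to a constant, it gives the numerator of the corresponding filter over $A_T^2$. Hence $\nu$ is a constant times the spectral measure of $u$ divided by $|A_T|^4$.

Conversely, any $\nu$ as stated defines a positive definite real Toeplitz matrix of order $2n$. By the Yule--Walker equations, this is the covariance matrix of a stable Gaussian autoregression. Filtering that process by a multiple of $A_T^2$ gives the required input.

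On the imaginary axis, even polynomials are real and odd polynomials are imaginary, so symmetry of $\nu$ makes them orthogonal. The norm formulas follow from $|w^2-1|=|1+w|^2=2/(1-c)$.

The $n$-point Gauss rule for $\nu_e$ or $\nu_o$ has nodes in $[-1,1]$ and is exact for products of elements of $\cP_{n-1}$ \cite{Szego1975}. If the measure has only $n$ support points in $c$, the rule is the measure itself. The Lagrange polynomials of the nodes are therefore orthogonal. They give \eqref{eq:basis}, because $(w^2-1)(c-c_j)=(1+c_j)+(1-c_j)w^2$.
\end{proof}

The polynomials $E_k$ below are the Euler--Frobenius polynomials written in the variable $w$. The limit of $\tilde B$ is the classical result on sampling zeros \cite{Astrom1984,Weller2001}.

\begin{lem}[Fast sampling limits]\label{lem:lim}
Define $E_1=1$ and $E_{k+1}=((1-w^2)E_k)'$. Then $E_k$ has degree $k-1$ and the parity of $k-1$, has $k-1$ simple zeros in $(-1,1)$, and satisfies \eqref{eq:mom}. For a fixed system with $r\ge2$, let $\cS_1^0$ be the set of polynomials in $\cP_{2n-1}$ that satisfy \eqref{eq:mom} with $k=r$, and let $\cM^0=\cS_1^0\cap\cP_{n-1}$. Then $\cS_1^0$ is complementary to $\cP_{r-2}$. As $T\to0$, we have $\tilde A\to1$, $\cS_1\to\cS_1^0$ and $\cM\to\cM^0$, and $T^{-r}\tilde B$ tends to a non-zero multiple of $E_r$.
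\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lim}]
The claims on degree, parity and zeros follow by induction and Rolle's theorem. We have $\int_{-1}^1E_{k+1}\,dw=0$, and integration by parts gives
\[
\int_{-1}^1E_{k+1}(\artanh w)^jdw=-j\int_{-1}^1E_k(\artanh w)^{j-1}dw,\qquad j\ge1.
\]
This proves \eqref{eq:mom} by induction.

By the sign change statement in Lemma~\ref{lem:rel}, the $r-1$ functionals that define $\cS_1^0$ are independent on $\cP_{r-2}$. This gives complementarity. Since $\tau_i\to0$, we have $\tilde A\to1$, so the functionals in \eqref{eq:poly} converge. By independence, their common kernels converge too.

Finally, $T^{-r}G(p/T)\to(b_0/a_1)p^{-r}$. By Lemma~\ref{lem:samp}, $T^{-r}\tilde B$ tends to $(b_0/a_1)\cZ_1(p^{-r})/(1+w)$, where $\cZ_1$ is sampling with unit period. This limit is a non-zero polynomial of degree at most $r-1$ that satisfies \eqref{eq:mom} with $k=r$. By complementarity, it is a multiple of $E_r$.
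\end{proof}

\begin{thebibliography}{99}

\bibitem{Astrom1984}
K.~J. \AA str\"om, P.~Hagander, and J.~Sternby.
Zeros of sampled systems.
\emph{Automatica}, 20(1):31--38, 1984.

\bibitem{Garnier2008}
H.~Garnier and L.~Wang, editors.
\emph{Identification of Continuous-time Models from Sampled Data}.
Springer, 2008.

\bibitem{Gonzalez2023}
R.~A. Gonz\'alez, C.~R. Rojas, S.~Pan, and J.~S. Welsh.
On the relation between discrete and continuous-time refined instrumental variable methods.
\emph{IEEE Control Systems Letters}, 7, 2023. arXiv:2305.19676.

\bibitem{Hardy1940}
G.~H. Hardy.
\emph{Ramanujan: Twelve Lectures on Subjects Suggested by His Life and Work}.
Cambridge University Press, 1940.

\bibitem{Karlin1966}
S.~Karlin and W.~J. Studden.
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics}.
Interscience, 1966.

\bibitem{Pan2019}
S.~Pan, R.~A. Gonz\'alez, J.~S. Welsh, and C.~R. Rojas.
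Consistency analysis of the simplified refined instrumental variable method for continuous-time systems.
\emph{Automatica}, 113, 2020. arXiv:1910.00166.

\bibitem{Pan2020}
S.~Pan, J.~S. Welsh, R.~A. Gonz\'alez, and C.~R. Rojas.
Efficiency analysis of the simplified refined instrumental variable method for continuous-time systems.
arXiv:2002.00518, 2020.

\bibitem{Soderstrom1983}
T.~S\"oderstr\"om and P.~Stoica.
\emph{Instrumental Variable Methods for System Identification}.
Springer-Verlag, 1983.

\bibitem{Szego1975}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
American Mathematical Society, 4th edition, 1975.

\bibitem{Vau2026}
B.~Vau and H.~Bourl\`es.
Connections between instrumental variable, pseudo-linear regression, and prediction error methods in terms of their minimized criteria.
arXiv:2611.22349, 2026.

\bibitem{Watson1955}
G.~S. Watson.
Serial correlation in regression analysis. I.
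\emph{Biometrika}, 42:327--341, 1955.

\bibitem{Weller2001}
S.~R. Weller, W.~Moran, B.~Ninness, and A.~D. Pollington.
Sampling zeros and the Euler--Frobenius polynomials.
\emph{IEEE Transactions on Automatic Control}, 46(2):340--343, 2001.

\bibitem{Young2015}
P.~C. Young.
Refined instrumental variable estimation: Maximum likelihood optimization of a unified Box--Jenkins model.
\emph{Automatica}, 52:35--46, 2015.

\bibitem{Young1980}
P.~C. Young and A.~J. Jakeman.
Refined instrumental variable methods of recursive time-series analysis. Part III. Extensions.
\emph{International Journal of Control}, 31(4):741--764, 1980.

\end{thebibliography}

\end{document}
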